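# Storing binary neural codes in threshold-linear networks with no spurious states beyond pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that stores a list of activity patterns usually stores unwanted patterns as well. In symmetric threshold-linear networks, where stored patterns are modeled as "permitted sets," every subset of a stored pattern is also stored. We show that asymmetric inhibition can remove all spurious states with more than two neurons.

Consider any $m$ patterns, each having at least $k$ active neurons, and any two differing in at least $d\le k$ neurons. There are absolute constants $c_0,C_0>0$ with the following property. If $m\le c_0k$, or if $d\ge C_0\log k$ and $m\le c_0kd$, then some purely inhibitory network on the same neurons has exactly these patterns as its permitted sets of size at least three. No network can avoid permitting singletons and some pairs.

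In the worst case over codes, the bound on $m$ is optimal up to a constant factor when $d\ge C_0\log k$, and up to a factor $O(\log k)$ otherwise. In particular, $n$ neurons can store order $n^2$ arbitrary patterns whose sizes and mutual distances are proportional to $n$. The construction uses widely separated timescales and finely tuned weights. It controls the stable fixed points for every constant input, but does not guarantee convergence to a fixed point.

## 1 Introduction

How should a network be wired so that its stable activity patterns are the ones on a given list, and as few others as possible? Spurious states have accompanied attractor models of memory since the Hopfield model [14, 2]. For threshold-linear networks the question has a precise form, because the sets of neurons that can be co-active at a stable fixed point, the *permitted sets*, are determined by the connectivity alone [20, 11, 5]. Curto, Degeratu and Itskov [6] called it the *Network Encoding (NE) problem*.

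Most of what is known concerns symmetric networks. Xie, Hahnloser and Seung [20] gave a learning rule with binary synapses and studied its spurious sets. In [6], distance geometry was used to describe the permitted sets of all symmetric networks, and to show that clique complexes and their skeleta can be encoded exactly. Symmetry has a high price, however. Subsets of permitted sets are permitted [11], so a network that stores a pattern of $k$ neurons also stores all $2^k$ of its subsets. Curto and Morrison [7] avoid these subsets by restricting to one uniform input. Another approach keeps the memories in a latent network, with a separate encoder and decoder [13].

Without symmetry, the only obstruction found in [6] is much weaker: single neurons are always permitted, and every larger permitted set contains a permitted pair. This leaves a wide gap. Are exponentially many spurious states an inherent cost of storing a large pattern, or can they be reduced to singletons and pairs? If they can, how many patterns can be prescribed?

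In this article we answer both questions. Theorem 2 shows that any list of patterns within an explicit capacity bound can be stored with no spurious permitted set of three or more neurons. The network is inhibitory and has no additional neurons. The patterns need not be random or have any geometric structure. If they have at least $k$ neurons each, then order $k$ of them can always be stored, even if they are nested or differ in a single neuron. If they also differ pairwise in at least $d$ neurons, where $C_0\log k\le d\le k$, then order $kd$ can be stored. Theorem 3 shows that the second bound is optimal in the worst case up to a constant factor, and the first up to a factor $O(\log k)$. As an application, we store sufficiently separated subcodes of place field codes with spherical fields.

Several ingredients are classical. Controlling a spectrum through a hierarchy of scales goes back to Fisher and Fuller [8] and to singular perturbation theory [16]. Large skew-symmetric terms are a known means of stabilization [4]. Our tests cut a code out of the cube by inequalities, in the spirit of Jeroslow [15]. The upper bound is a count of sign patterns [19, 1]; see [3] for a related count showing that most sign patterns of principal minors are not realized by symmetric matrices. The new step is to make a single matrix evaluate many programmable inequalities on each of its principal submatrices, even though the neurons that do the evaluating may themselves be absent from the submatrix.

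Section 2 reviews the model, and Section 3 states our results. The proofs are in Section 4. Section 5 contains the Discussion, and the Appendix collects the classical facts that we use.

## 2 Background

### 2.1 Binary neural codes

A *pattern* on $n$ neurons is a subset $\sigma\subseteq[n]=\{1,\dots,n\}$, and a *code* is a family $\mathcal C\subseteq 2^{[n]}$ of patterns. We call $\mathcal C$ a **$(k,d)$-code** if

$$|\sigma|\ge k\quad\text{and}\quad|\sigma\triangle\sigma'|\ge d\qquad\text{for all }\sigma\in\mathcal C\text{ and all }\sigma'\in\mathcal C\setminus\{\sigma\}.$$

The case $d=1$ imposes no separation. We always take $1\le d\le k$. Logarithms are natural unless a base is shown.

### 2.2 Threshold-linear networks

As in [6], the firing rates $x\in\mathbb R^n_{\ge0}$ obey

$$\dot x=-Dx+[Wx+b]_+ . \tag{1}$$

Here $D$ is the positive diagonal matrix of inverse time constants, $W$ is the connectivity matrix, and $b\in\mathbb R^n$ is a constant input. The matrix $A=-D+W$ is assumed to have negative diagonal. We call the network *inhibitory* if $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$. In that case $\dot x_i\le -D_{ii}x_i+[b_i]_+$, so all trajectories are bounded. Every matrix $A$ with negative entries arises from an inhibitory network, by taking $D_{ii}=-A_{ii}$.

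### 2.3 Permitted sets

A set $\sigma$ is *permitted* if, for some input $b$, it is the support of an asymptotically stable fixed point of (1). We write $\mathcal P(W)$ for the family of permitted sets, and $A_\sigma$ for the principal submatrix of $A$ indexed by $\sigma$. A matrix is *stable* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part. Both properties survive small perturbations.

**Theorem 1** ([5, Theorem 1.2]). *A nonempty set $\sigma$ is permitted if and only if $(-D+W)_\sigma$ is stable.*

Every singleton is therefore permitted. Moreover, every permitted set with at least two neurons contains a permitted pair [6, Lemma 1]. Three is thus the smallest size from which spurious states can be excluded in general.

**Definition.** A network **cleanly encodes** $\mathcal C$ if

$$\{\tau\in\mathcal P(W):|\tau|\ge3\}=\mathcal C .$$

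In such a network, whatever the input, an asymptotically stable fixed point with at least three active neurons displays exactly one of the prescribed patterns.

## 3 Results

### 3.1 Main Result

*Question 1: Can an arbitrary list of large patterns be cleanly encoded?*

A symmetric network cannot cleanly encode even one pattern of size four. Without symmetry the answer is positive, as long as the list is not too long.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal C\subseteq2^{[n]}$ be a $(k,d)$-code with $m\ge1$ patterns, where $1\le d\le k$. Suppose that*

*(a) $m\le c_0k$, or*

*(b) $d\ge C_0\log k$ and $m\le c_0kd$.*

*Then an inhibitory network on the same $n$ neurons, with suitably chosen time constants, cleanly encodes $\mathcal C$. So does every sufficiently small perturbation of this network.*

The network has $O(n^2)$ spurious states in total. Any symmetric network that stores the same code has at least $2^k-1$, namely the proper subsets of a smallest pattern.

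### 3.2 The worst-case capacity

*Question 2: Could some other network store more?*

**Theorem 3.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $k$, all $1\le d\le k$ and all $n\ge7k$. Some $(k,d)$-code on $n$ neurons, with at most $C_1k(d+\log k)$ patterns, is not cleanly encoded by any threshold-linear network on those neurons.*

Theorem 3 allows weights of either sign and arbitrary time constants. Let $m^*(k,d)$ be the largest $m$ such that every $(k,d)$-code with at most $m$ patterns, on any number of neurons, can be cleanly encoded. The two theorems combine as follows.

**Corollary 1.** *For all sufficiently large $k$,*

$$m^*(k,d)=\Theta(kd)\qquad\text{if }C_0\log k\le d\le k.$$

*If $d<C_0\log k$, then $m^*(k,d)$ is $\Omega(k)$ and $O(k\log k)$. All implied constants are absolute.*

For separated codes, capacity is thus the product of pattern size and minimum distance, up to a constant factor. Theorem 3 also shows that separation is needed to obtain a worst-case capacity of order $k^2$.

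### 3.3 Dense codes and place field codes

If $k$ and $d$ are fixed positive fractions of $n$, Theorem 2 stores a constant number of arbitrary patterns per synapse. At a fixed activity level, random patterns are no easier to store.

**Corollary 2.** *Fix $0<p<1$, and draw $m$ patterns by including each neuron in each pattern independently with probability $p$. There are constants $c_p,C_p>0$ such that the following hold with probability tending to one as $n\to\infty$. If $m\le c_pn^2$, the code is cleanly encoded by an inhibitory network. If $m=\lceil C_pn^2\rceil$, it is cleanly encoded by no network on $[n]$.*

This does not conflict with the linear capacity of autonomous binary networks [10], since different permitted sets may be evoked by different inputs.

Next, let $U_1,\dots,U_n\subset\mathbb R^\ell$ be place fields. Their receptive field code consists of the patterns $\{i:x\in U_i\}$ for $x\in\mathbb R^\ell$. In [6] all subsets of these patterns are added, to obtain a code suited to symmetric networks. We can work with the original patterns, at a limited resolution.

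**Corollary 3.** *For each $\ell$ there is a constant $C(\ell)$ with the following property. Let the $U_i$ be open balls of arbitrary radii, and let $\mathcal C$ be a nonempty $(k,d)$-code contained in their receptive field code. If $C_0\log k\le d\le k$ and $d^{\ell+1}\ge C(\ell)\,n^\ell/k$, then $\mathcal C$ is cleanly encoded by an inhibitory network.*

For planar fields and $k=n/10$, a separation of order $n^{1/3}$ neurons suffices.

### 3.4 Outline of the construction

The matrix $A$ has three levels, listed from fastest to slowest.

1. A **gate** of rank four makes a set of size at least three unstable unless it contains enough neurons from each of several groups.
2. A **feature network** settles quickly and computes a vector $\varphi(\tau)$ from the active set $\tau$.
3. A sequence of **tests** acts through oscillating modes. Each mode is damped or amplified according to the sign of a quantity involving $\varphi(\tau)$.

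A pattern with $k$ neurons has room for order $k$ oscillating modes. Six tests suffice to handle a group of order $d$ patterns. This accounts for the product $kd$.

## 4 Proofs

We regard $\mathbb R^\tau$ as a coordinate subspace of $\mathbb R^n$. If $V$ is a subspace with orthogonal projection $\Pi$, then $H|V$ denotes the *compression* $x\mapsto\Pi Hx$ of a matrix $H$ to $V$. An operator on the zero space counts as stable. There are finitely many sets $\tau$, so each "sufficiently small" or "sufficiently large" choice below can be made for all of them at once. We repeatedly use the two-timescale Lemma 3 from the Appendix.

### 4.1 The gate

Consider a partition $[n]=S_0\cup S_1\cup S_2\cup S_3\cup Y$. We call $\tau$ **full** if

$$|\tau\cap S_c|\ge3|\tau\cap S_0|>0\qquad(c=1,2,3),$$

and we put

$$V(\tau)=\Big\{x\in\mathbb R^\tau:\ \sum_{i\in S_c}x_i=0\ \text{ for }c=0,1,2,3\Big\}.$$

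We call $\sigma$ **$\gamma$-balanced** if, for some $t>0$, the four numbers $10|\sigma\cap S_0|$, $|\sigma\cap S_1|$, $|\sigma\cap S_2|$, $|\sigma\cap S_3|$ lie in $[(1-\gamma)t,(1+\gamma)t]$. For $\gamma<1/2$, balanced sets are full.

**Proposition 1.** *There is an absolute constant $\gamma\in(0,1/2)$ with the following property. Suppose that all patterns of $\mathcal C$ are $\gamma$-balanced. Let $H$ be a real $n\times n$ matrix such that $H|V(\tau)$ is stable for $\tau\in\mathcal C$ and unstable for every other full set $\tau$. Then there is a matrix $A$ with negative entries such that $A_\tau$ is stable for $\tau\in\mathcal C$ and unstable for every other $\tau$ with $|\tau|\ge3$.*

*Proof.* **Step 1: a $4\times4$ template.** Index rows and columns by $0,1,2,3$, and let

$$M=\begin{pmatrix}17+s&19&1&1\\1&4&2&1\\1&3&1&1\\17&20&2&1\end{pmatrix}.$$

Write $M[J]$ for the principal minor indexed by $J$. At $s=0$ we have

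$$M[01]=49,\quad M[02]=16,\quad M[03]=0,\quad M[12]=-2,\quad M[13]=-16,\quad M[23]=-1,$$

$$M[123]=16,\qquad M[012]=M[013]=M[023]=-16,\qquad\det M=0.$$

For $s>0$ it follows that $\det M=16s$, that $M[123]=16$, and that the other three minors of order three are at most $-16$.

For vectors $x_1,\dots,x_r\in\mathbb R^4$, put $\langle x_1,\dots,x_r\rangle=\det(x_a^TMx_b)_{a,b}$. Let $e_0,\dots,e_3$ be the standard basis, and define

$$\zeta_0=e_2-e_3,\qquad\zeta_1=e_2,\qquad\zeta_2=e_3,\qquad\zeta_3=e_1.$$

At $s=0$ we have $\langle e_0,\zeta_0\rangle=-17$, and $\langle e_0,\zeta_0,e_c\rangle$ equals $-64,-16,-16$ for $c=1,2,3$. Together with the minors above, this shows that for small $s>0$,

$$\langle e_c,\zeta_c\rangle<0\quad(0\le c\le3),\qquad\langle e_0,\zeta_0,e_c\rangle<0,\quad\langle e_c,\zeta_c,e_0\rangle<0\quad(1\le c\le3).\tag{2}$$

At $s=0$, the characteristic polynomial of $-M\operatorname{diag}(0.3,1,1,1)$ is

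$$\lambda\,(\lambda^3+11.1\lambda^2+0.5\lambda+1.6).$$

The cubic has all its roots in the open left half-plane, because its coefficients are positive and $11.1\cdot0.5>1.6$. For small $s>0$ these three roots stay there. The fourth root is real, and it is negative because the product of all four roots is positive.

Fix such an $s$. Then fix $\gamma\in(0,1/2)$ so that $-M\operatorname{diag}(0.3t_0,t_1,t_2,t_3)$ is stable whenever all $t_c\in[1-\gamma,1+\gamma]$.

**Step 2: extending the template to $n$ neurons.** Give the neurons of $S_c$ the class $c$, and give those of $Y$ the class $1$. Assign weights $\mu_i=3$ on $S_0$, $\mu_i=1$ on $S_1\cup S_2\cup S_3$, and $\mu_i=\omega$ on $Y$, where $0<\omega<1/n$. For a neuron $i\in[n]$ of class $c$, put

$$r_i=\sqrt{\mu_i}\,(e_c+\theta\,i\,\zeta_c),\qquad K_{ij}=r_i^TMr_j,\qquad A=-TK+H.$$

We choose $\omega$ small, then $\theta>0$ small, and then $T$ large. The entries of $M$ are positive, so those of $K$ are positive and those of $A$ are negative.

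**Step 3: sets that are not full.** Let $\tau$ be a set with $|\tau|\ge3$ that is not full. Let $\Sigma_r$ be the sum of the $r\times r$ principal minors of $K_\tau$. These sums are the coefficients of $\det(\lambda I+K_\tau)$. A monic real polynomial with all roots in the closed left half-plane has nonnegative coefficients. So it suffices to show that $\Sigma_2<0$ or $\Sigma_3<0$. Then $-K_\tau$ is unstable, and hence so is $A_\tau$ for large $T$.

For distinct neurons $i,i'$ of class $c$, and a neuron $j$ of class $c'$, multilinearity gives

$$\begin{aligned}\det K_{\{i,i'\}}&=\mu_i\mu_{i'}\,\theta^2(i-i')^2\,\langle e_c,\zeta_c\rangle,\\ \det K_{\{i,i',j\}}&=\mu_i\mu_{i'}\mu_j\,\theta^2(i-i')^2\,\big(\langle e_c,\zeta_c,e_{c'}\rangle+O(\theta)\big).\end{aligned}\tag{3}$$

Three neurons of the same class have minor exactly zero, since their vectors $r_i$ lie in a plane. Let $n_c$ be the total weight of the class $c$ neurons in $\tau$. As $\theta\to0$,

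$$\Sigma_3\longrightarrow\sum_{|J|=3}M[J]\prod_{c\in J}n_c.\tag{4}$$

There are four cases, according to the classes that occur in $\tau$.

- *Class $0$ does not occur, or it is the only class.* Every minor of order two is negative, by (2), (3) and the signs of $M[12],M[13],M[23]$. Hence $\Sigma_2<0$.
- *Class $0$ and exactly one other class occur.* By (2) and (3), every triple that meets both classes has a negative minor. The remaining triples have minor zero. Hence $\Sigma_3<0$.
- *Class $0$ and exactly two other classes occur.* The limit in (4) is negative.
- *All four classes occur.* Since $\tau$ is not full, $|\tau\cap S_c|\le3|\tau\cap S_0|-1$ for some $c\ge1$. As $n\omega<1$, this gives $n_c<n_0$. The limit in (4) is then at most $16n_1n_2n_3(1-n_0/n_c)<0$.

**Step 4: full sets.** Let $\tau$ be full, and let $U$ be the matrix with rows $r_i^T$ for $i\in\tau$. For small $\theta$ it has rank four. The matrix $K_\tau=UMU^T$ is therefore invertible on the column space of $U$. It vanishes on the orthogonal complement $V'$ of that space in $\mathbb R^\tau$.

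By Lemma 3, four eigenvalues of $A_\tau$ are asymptotic to $T$ times those of $-MU^TU$. The others converge to the eigenvalues of $H|V'$. Now let $\theta\to0$ and then $\omega\to0$. The space $V'$ tends to $V(\tau)$, and

$$U^TU\longrightarrow\operatorname{diag}\big(3|\tau\cap S_0|,\,|\tau\cap S_1|,\,|\tau\cap S_2|,\,|\tau\cap S_3|\big).$$

If $\tau\notin\mathcal C$, then $H|V'$ is unstable, so $A_\tau$ is unstable. If $\tau\in\mathcal C$, then $H|V'$ is stable, and $-MU^TU$ is stable by the choice of $\gamma$. Hence $A_\tau$ is stable. ∎

From now on, $\gamma$ is this constant, and $\mathcal C$ satisfies the hypotheses of Theorem 2. We take $C_0$ large and then $c_0$ small. Since $1\le m\le c_0k^2$, this makes $k$ as large as we need.

### 4.2 Dividing the neurons and the code

**Lemma 1.** *There are a partition of $[n]$ into sets $S_0^+,S_0^-,S_1,S_2,S_3,Y^*,B_1,\dots,B_R$, and a partition of $2^{[n]}$ into $q\le1+64c_0k$ families, called cells, with the following properties.*

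*(i) For each $\sigma\in\mathcal C$ there is $t\ge k/20$ such that the numbers $20|\sigma\cap S_0^\pm|$ and $|\sigma\cap S_c|$, for $c=1,2,3$, all lie in $[(1-\gamma)t,(1+\gamma)t]$.*

*(ii) Each cell contains a pattern of $\mathcal C$. It consists of all sets $\tau$ for which certain of the parities $|\tau\cap B_j|\bmod2$ take prescribed values.*

*(iii) If a cell contains $s\ge2$ patterns, then any two of them differ in at least $s$ neurons of $Y^*$, and in at least one neuron of each of $S_1,S_2,S_3$.*

*Proof.* **Case (a).** Start with the single cell $2^{[n]}$. Whenever a cell contains two patterns, split it according to a neuron on which they differ. This ends with $m$ cells, each containing one pattern, and uses at most $m-1$ neurons. Take these neurons as singleton blocks $B_j$. Then (ii) and (iii) hold.

Each pattern has at least $k/2$ neurons outside the blocks. Independently, put each neuron outside the blocks in each of $S_1,S_2,S_3$ with probability $1/10$, in each of $S_0^\pm$ with probability $1/200$, and otherwise in $Y^*$. By Chernoff's bound, (i) fails with probability $O(m)e^{-\Omega(k)}<1$.

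**Case (b).** Let $R=\lceil30\log(2m)\rceil$. Since $m\le k^2$ and $C_0$ is large, we have $d\ge10R$. Assign all neurons independently. Use the same probabilities as before for $S_0^\pm,S_1,S_2,S_3$, probability $1/(4R)$ for each $B_j$, and the remaining probability $0.44$ for $Y^*$.

Chernoff's bound shows that the following hold with probability at least $3/4$: property (i) is satisfied, and any two patterns differ in each of $S_1,S_2,S_3$ and in at least $d/4$ neurons of $Y^*$.

Let $\Delta$ be the symmetric difference of two distinct patterns. By Fourier inversion on $(\mathbb Z/2)^R$, the vector $(|\Delta\cap B_j|\bmod2)_j$ takes any given value with probability at most

$$2^{-R}\sum_{J\subseteq[R]}\Big(1-\frac{|J|}{2R}\Big)^{|\Delta|}\le2^{-R}(1+e^{-5})^R.$$

At most $2^Re^{-R/8}$ binary vectors have weight below $R/4$. The parity vector is one of them with probability at most $e^{-R/10}\le(2m)^{-3}$. A union bound now lets us fix a partition that has all the properties above, and in which any two patterns differ in at least $R/4$ of the parities.

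Among any $s\ge2$ patterns, some parity then separates at least a quarter of the pairs, hence at least $s^2/16$ pairs. Each side of this split contains at least $s/16$ patterns. Starting from $2^{[n]}$, split cells in this way until each contains at most $d/4$ patterns. This gives (ii) and (iii). If any split was made, every final cell contains at least $d/64$ patterns. Thus $q\le\max(1,64m/d)\le1+64c_0k$. ∎

Fix these partitions, and set

$$S_0=S_0^+\cup S_0^-,\qquad Y=Y^*\cup B_1\cup\dots\cup B_R,\qquad Z=Y\cup S_0,\qquad S=S_1\cup S_2\cup S_3.$$

By (i), every pattern is $\gamma$-balanced. It remains to construct the matrix $H$ required by Proposition 1. The neurons of $Z$ will compute the features, and those of $S$ will carry the tests.

### 4.3 The feature network

Let $V_Z(\tau)=V(\tau)\cap\mathbb R^Z$, with orthogonal projection $\Pi_Z(\tau)$. Given a $Z\times Z$ matrix $N$ and a vector $\alpha\in\mathbb R^Z$, define the **feature vector**

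$$\varphi(\tau)=\big(I-N|V_Z(\tau)\big)^{-1}\Pi_Z(\tau)\alpha\ \in\mathbb R^Z.\tag{5}$$

**Lemma 2.** *We can choose $N$ and $\alpha$ rational so that every $N|V_Z(\tau)$ has spectral radius less than one, and the following hold.*

*(i) If $\sigma\in\mathcal C$ and $\varphi(\tau)=\varphi(\sigma)$, then $\tau\cap Z=\sigma\cap Z$.*

*(ii) The patterns in any one cell have affinely independent feature vectors.*

*(iii) For each cell $E$ there is an affine function $\delta_E$ such that $\delta_E(\varphi(\tau))=0$ for $\tau\in E$, and $\delta_E(\varphi(\tau))\ge1$ for $\tau\notin E$.*

*(iv) There is a linear function $\nu$ such that $\nu(\varphi(\tau))\le|\tau\cap S_0|$ for all $\tau$, and $\nu(\varphi(\sigma))>k/600$ for all $\sigma\in\mathcal C$.*

*Proof.* We take $N$ block diagonal with respect to $S_0,Y^*,B_1,\dots,B_R$. For $i\in Y$, equation (5) reads

$$\varphi_i(\tau)=\mathbf 1[i\in\tau]\Big(\alpha_i+\sum_jN_{ij}\varphi_j(\tau)\Big).\tag{6}$$

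**The blocks $B_j$.** Put $\alpha_i=1$. Within a block, let $N_{ii'}=-2$ for $i'<i$, and $N_{ii'}=0$ otherwise. The entries of $\varphi(\tau)$ then alternate $1,-1,1,\dots$ along $\tau\cap B_j$, so their sum is the parity of $|\tau\cap B_j|$. Let $\delta_E$ count the prescribed parities of $E$ that are violated. This proves (iii).

**The set $S_0$.** Put $N=0$ on $S_0$, and $\alpha_i=\pm1$ on $S_0^\pm$. For $i\in\tau\cap S_0$ we have $\varphi_i=\alpha_i-\bar\alpha$, where $\bar\alpha$ is the mean of $\alpha$ on $\tau\cap S_0$. So the support of $\varphi(\tau)$ in $S_0$ is $\tau\cap S_0$ if $\tau$ meets both $S_0^+$ and $S_0^-$, and is empty otherwise. Define

$$\nu(\varphi)=\sum_{i\in S_0}\alpha_i\varphi_i,\qquad\text{so that}\qquad\nu(\varphi(\tau))=(1-\bar\alpha^2)\,|\tau\cap S_0|.$$

For a pattern, Lemma 1(i) gives $|\bar\alpha|\le1/2$ and $|\sigma\cap S_0|\ge k/400$. This proves (iv).

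**The set $Y^*$.** We first show that, for one cell with $s\ge2$ patterns, some choice of $N$ and $\alpha$ on $Y^*$ gives affine independence.

Build a binary decision tree that separates the $s$ patterns, using a different neuron of $Y^*$ at each of its $s-1$ internal nodes. An unused distinguishing neuron is always available, by Lemma 1(iii). We attach to each node an affine function of the features, starting with the constant $1$ at the root.

Suppose a node has function $g$ and queries neuron $i$. Choose $\alpha_i$ and row $i$ of $N$ so that (6) becomes $\varphi_i=\mathbf 1[i\in\tau]\,g$. Give the two children the functions $\varphi_i$ and $g-\varphi_i$. Set all unused rows of $N$ and entries of $\alpha$ to zero. The resulting $N$ is strictly triangular in the order of construction, so (5) is defined. The function at a leaf equals $1$ on the pattern of that leaf and $0$ on the others. The $s$ feature vectors are therefore affinely independent.

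The features are rational functions of the entries of $N$ and $\alpha$ on $Y^*$. Affine independence in a given cell thus holds on a nonempty Zariski open set of parameters. The same is true of the condition that $\varphi_i(\tau)\ne0$ for all $\tau$ and all $i\in\tau\cap Y^*$, as one sees at $N=0$ and $\alpha_i=1$. Choose rational parameters in all these sets, with $\|N_{Y^*}\|<1$. This proves (ii).

The blocks of $N$ on the $B_j$ are strictly triangular, so the bound on the spectral radius holds. Finally, the support of $\varphi(\tau)$ determines $\tau\cap Y$. It also determines $\tau\cap S_0$ whenever it meets $S_0$, as it does for a pattern. This proves (i). ∎

### 4.4 Tests

For $c\in\{1,2,3\}$ and $j\ge0$, let $z_c^j\in\mathbb R^{S_c}$ be the vector with entries $i^j$. For $j\ge1$, define

$$L_c^j(\tau)=\{x\in\mathbb R^{\tau\cap S_c}:x\perp z_c^0,\dots,z_c^{j-1}\}.$$

If $|\tau\cap S_c|>j$, the nonvanishing of Vandermonde determinants gives two facts:

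- The projection of $z_c^j$ to $L_c^j(\tau)$ is nonzero, and its orthogonal complement in $L_c^j(\tau)$ is $L_c^{j+1}(\tau)$.
- No coordinate in $\tau\cap S_c$ vanishes identically on $L_c^j(\tau)$.

A **test** consists of an ordering $(c_1,c_2,c_3)$ of $1,2,3$, two affine functions $\psi,\psi'$ on $\mathbb R^Z$, and three vectors $u,v,w\in\mathbb R^{S_{c_3}}$. We say that it *uses* $c_1$ and $c_2$, and *reads* $c_3$.

Consider a sequence of tests numbered $1,\dots,J$. For $1\le t\le J+1$, let $j_c(t)$ be one plus the number of tests before $t$ that use $c$, and put

$$L^{(t)}(\tau)=\bigoplus_{c=1}^3L_c^{j_c(t)}(\tau).$$

In particular, $V(\tau)=V_Z(\tau)\oplus L^{(1)}(\tau)$.

Test $t$ is *defined at $\tau$* if $|\tau\cap S_c|>j_c(t)$ for $c=1,2,3$. In that case all earlier tests are defined too, and its **value** is

$$\chi_t(\tau)=\psi(\varphi(\tau))\,\|\Pi z\|^2+\psi'(\varphi(\tau))\,v^T\Pi u+w^T\Pi u.\tag{7}$$

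Here $\Pi$ is the orthogonal projection to $L^{(t)}(\tau)$, and $z=z_{c_1}^{j_{c_1}(t)}$. We call $\tau$ **accepted** if all tests are defined and negative at $\tau$. We call it **rejected** if some test is defined and positive at $\tau$.

**Proposition 2.** *For any sequence of tests, there is a real $n\times n$ matrix $H$ such that $H|V(\tau)$ is stable for every accepted $\tau$ and unstable for every rejected $\tau$.*

*Proof.* We first work on $\mathbb R^S$, with matrices that may depend on $\tau$ in the restricted form

$$G(\tau)=H_0+p\,\varphi(\tau)^TQ.\tag{8}$$

The $S\times S$ matrix $H_0$, the vector $p\in\mathbb R^S$ and the $Z\times S$ matrix $Q$ are independent of $\tau$.

We claim that for each $t$ there is such a $G$ with the following two properties.

- If all tests $t,\dots,J$ are defined and negative at $\tau$, then $G(\tau)|L^{(t)}(\tau)$ is stable.
- If one of these tests is defined and positive at $\tau$, then $G(\tau)|L^{(t)}(\tau)$ is unstable.

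We use downward induction on $t$. For $t=J+1$, take $G=-I$.

Suppose that $G$ works for $t+1$. Write the affine functions of test $t$ as $\psi=\psi_0+\varphi^T\beta$ and $\psi'=\psi'_0+\varphi^T\beta'$. Put

$$a=z_{c_1}^{j_{c_1}(t)}+\varepsilon u,\qquad b=z_{c_2}^{j_{c_2}(t)}+\varepsilon v,$$

and define

$$\begin{aligned}G'(\tau)={}&H_0+(p+\kappa a)\,\varphi(\tau)^T\big(Q+\kappa\beta a^T+\kappa\varepsilon^{-2}\beta'b^T\big)\\&+\kappa^2a\big(\psi_0a+\varepsilon^{-2}\psi_0'b+\varepsilon^{-1}w\big)^T+T\,(ab^T-ba^T).\end{aligned}$$

This again has the form (8). We choose $\varepsilon>0$ small, then $\kappa$ large, and then $T$ large.

Fix a set $\tau$ at which test $t$ is defined; the claim concerns no other sets. Let $\Pi$ be the projection to $L^{(t)}(\tau)$. For small $\varepsilon$, the vectors $\Pi a$ and $\Pi b$ span a plane $F$. Let $F'$ be its orthogonal complement in $L^{(t)}(\tau)$. The compression of $ab^T-ba^T$ to $L^{(t)}(\tau)$ is skew-symmetric, invertible on $F$, and zero on $F'$. By Lemma 3, the spectrum of $G'|L^{(t)}(\tau)$ splits into two groups as $T\to\infty$.

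*The bounded eigenvalues* converge to those of $G'|F'$. Every term of $G'-G$ has $a$ as a left factor, or $a^T$ or $b^T$ as a right factor. Hence $G'|F'=G|F'$. As $\varepsilon\to0$, the space $F'$ tends to $L^{(t+1)}(\tau)$. For small $\varepsilon$, these eigenvalues therefore inherit the stability or instability supplied by the induction hypothesis.

*The other two eigenvalues* are nonreal and conjugate. Subtracting the bounded eigenvalues from the trace shows that their common real part converges to $\frac12\operatorname{tr}(G'|F)$. This trace does not depend on $T$. It is a polynomial of degree at most two in $\kappa$, and the coefficient of $\kappa^2$ is

$$\big(\psi a+\varepsilon^{-2}\psi'b+\varepsilon^{-1}w\big)^T\Pi a=\chi_t(\tau)+\varepsilon^2\psi\,\|\Pi u\|^2.$$

Here $\psi$ and $\psi'$ are evaluated at $\varphi(\tau)$, and we used that $\Pi$ is block diagonal with respect to $S_1,S_2,S_3$. So whenever $\chi_t(\tau)\ne0$, our choice of parameters gives this real part the sign of $\chi_t(\tau)$. This completes the induction.

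Now take the data $H_0,p,Q$ obtained for $t=1$. On $\mathbb R^Z\oplus\mathbb R^S$, define

$$H=\begin{pmatrix}T(N^T-I)&TQ\\p\alpha^T&H_0\end{pmatrix},$$

with a new large parameter $T$. Compress $H$ to $V_Z(\tau)\oplus L^{(1)}(\tau)$ and apply Lemma 3. The fast block $(N^T-I)|V_Z(\tau)$ is stable by Lemma 2. By (5), the remaining eigenvalues converge to those of

$$\big(H_0+p\,\varphi(\tau)^TQ\big)\big|L^{(1)}(\tau).$$

The proposition follows. ∎

### 4.5 Proof of Theorem 2

We construct $6q+1$ tests that accept the patterns of $\mathcal C$ and reject every other full set.

**Step 1: a test for size.** For the first test, take any ordering of the classes, and set

$$\psi=k/600-\nu,\qquad\psi'=0,\qquad u=v=w=0.$$

This test is defined at every full set. By Lemma 2(iv), it is negative at every pattern, and positive at every full set with $|\tau\cap S_0|<k/600$.

Call the remaining full sets **large**. They include all the patterns. A large set satisfies

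$$|\tau\cap S_c|\ge k/200>6q+1\qquad(c=1,2,3),$$

because $c_0$ is small and $k$ is large. Hence all $6q+1$ tests will be defined at every large set.

**Step 2: three equations for each cell.** To each cell $E$ and each $c\in\{1,2,3\}$ we allot two consecutive tests that read $c$. Fix the order of all the tests, and the ordering of the classes in each. Neither test of a pair uses $c$, so the two share the same projection $\Pi_c(\tau)$ on $\mathbb R^{S_c}$. This projection is rational and depends only on $\tau\cap S_c$.

Fix a cell $E$, with patterns $\sigma_1,\dots,\sigma_s$. For each $c$, choose vectors $u,w,v\in\mathbb R^{S_c}$ as follows.

- The vector $u$ is rational, and $\Pi_c(\tau)u$ has support exactly $\tau\cap S_c$ for every large $\tau$.
- The vector $w$ is rational, and $w^T\Pi_c(\tau)u\ne0$ for every large $\tau$.
- The coordinates of $v$ are algebraically independent over $\mathbb Q$.

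The first two choices only require avoiding finitely many hyperplanes. For large $\tau$, define

$$g_c(\tau)=\frac{w^T\Pi_c(\tau)u}{v^T\Pi_c(\tau)u}.$$

This number depends only on $\tau\cap S_c$. We need the following fact.

> $(*)$ The numbers $g_c(\tau)$ belonging to distinct sets $\tau\cap S_c$, together with $1$, are linearly independent over $\mathbb Q$.

Indeed, a rational relation among them would hold identically in $v$. The denominators are linear forms in $v$ with different supports, so no two are proportional. Each term has a pole along its own hyperplane, and so its coefficient must vanish.

Choose a rational linear function $h$ on $\mathbb R^Z$ that is injective on the finite set of feature vectors. By Lemma 2(ii), there are rational affine functions $\lambda_1,\dots,\lambda_s$ such that $\lambda_a(\varphi(\sigma_b))$ is $1$ if $a=b$ and $0$ otherwise. Define

$$\psi'_c(\varphi)=h(\varphi)-\sum_{a=1}^s\lambda_a(\varphi)\big(h(\varphi(\sigma_a))+g_c(\sigma_a)\big),\qquad f_c(\tau)=\psi'_c(\varphi(\tau))+g_c(\tau).$$

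We claim that, for large $\tau$,

$$f_1(\tau)=f_2(\tau)=f_3(\tau)=0\quad\Longleftrightarrow\quad\tau\in\{\sigma_1,\dots,\sigma_s\}.\tag{9}$$

The implication from right to left is immediate. For the converse, write $\lambda_a=\lambda_a(\varphi(\tau))$. These numbers are rational and do not depend on $c$. The equation $f_c(\tau)=0$ reads

$$\Big(h(\varphi(\tau))-\sum_a\lambda_ah(\varphi(\sigma_a))\Big)+g_c(\tau)-\sum_a\lambda_ag_c(\sigma_a)=0,$$

and the term in parentheses is rational. The sets $\sigma_a\cap S_c$ are distinct, by Lemma 1(iii). So $(*)$ forces there to be an index $a$ such that

$$\tau\cap S_c=\sigma_a\cap S_c,\qquad(\lambda_1,\dots,\lambda_s)=e_a,\qquad h(\varphi(\tau))=h(\varphi(\sigma_a)).$$

The middle equation shows that $a$ is the same for $c=1,2,3$. The last equation and Lemma 2(i) give $\tau\cap Z=\sigma_a\cap Z$. Hence $\tau=\sigma_a$, which proves (9).

**Step 3: enforcing the equations.** For the two tests allotted to $(E,c)$, use the vectors $u,v,\pm w$ and the functions

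$$\psi=-\Lambda\delta_E-\eta,\qquad\psi'=\pm\psi'_c,$$

with one sign for each test. By (7), their values at a large set are

$$-\big(\Lambda\,\delta_E(\varphi(\tau))+\eta\big)\,\|\Pi z\|^2\ \pm\ \big(v^T\Pi_c(\tau)u\big)\,f_c(\tau).$$

The factor $\|\Pi z\|^2$ may differ between the two tests, but it is always positive. Also, $v^T\Pi_c(\tau)u\ne0$. Choose $\Lambda$ large and $\eta>0$ small. For large sets $\tau$, we then have:

- If $\tau\notin E$, both values are negative.
- If $\tau\in E$ and $f_c(\tau)=0$, both values are negative.
- If $\tau\in E$ and $f_c(\tau)\ne0$, one value is positive.

Every set lies in exactly one cell. By (9), each pattern is accepted and every other large set is rejected. The full sets that are not large were rejected in Step 1.

Proposition 2 now supplies the matrix $H$ required by Proposition 1. That proposition gives a matrix $A$ with negative entries, and hence an inhibitory network. By Theorem 1, this network cleanly encodes $\mathcal C$. Every $A_\tau$ with $|\tau|\ge3$ is either stable or unstable, so the conclusion persists under small perturbations. ∎

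### 4.6 Proofs of Theorem 3 and Corollaries 2 and 3

*Proof of Theorem 3.* Let $r=5d+\lceil24\log_2k\rceil$. For large $k$ we have $r\le6k$. Choose disjoint sets $\Gamma,X\subseteq[n]$ of sizes $k$ and $r$. By the Gilbert–Varshamov bound, there is a family $\mathcal F\subseteq2^X$ with at least $2^{r/4}$ members and pairwise distances at least $d$.

Every subfamily $\mathcal F'\subseteq\mathcal F$ gives a $(k,d)$-code $\{\Gamma\cup\rho:\rho\in\mathcal F'\}$. If a network with matrix $A$ cleanly encodes this code, then $\mathcal F'$ equals

$$\mathcal T(A)=\{\rho\subseteq X:A_{\Gamma\cup\rho}\text{ is stable}\}.$$

We count the possible families $\mathcal T(A)$ over all real matrices $A$.

Adding a small positive multiple of $I$ preserves $\mathcal T(A)$, and makes every submatrix that was not stable unstable. After a further small perturbation, we may thus assume that $A_\Gamma$ has distinct eigenvalues. A real change of basis in $\mathbb R^\Gamma$ then puts $A_\Gamma$ in companion form, and it preserves the spectrum of every $A_{\Gamma\cup\rho}$. Hence every family $\mathcal T(A)$ arises from a matrix described by

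$$k+2kr+r^2\le9kr$$

real parameters.

By the Routh–Hurwitz criterion, $\mathcal T(A)$ is determined by the signs of at most $7k\,2^r$ polynomials in these parameters, each of degree at most $49k^2$. For large $k$, Warren's bound shows that the number of possible families is at most

$$\big(8e\cdot343k^3\cdot2^r\big)^{9kr}\le2^{18kr^2}.$$

Now take $m=145kr$. For large $k$ we have $m\le k^3\le2^{r/8}$. The number of $m$-element subfamilies of $\mathcal F$ is therefore at least

$$(2^{r/4}/m)^m\ge2^{rm/8}>2^{18kr^2}.$$

One of them is not of the form $\mathcal T(A)$. Since $m=O(k(d+\log k))$, this proves the theorem. ∎

*Proof of Corollary 2.* Suppose that $m=O(n^2)$. By Chernoff's bound, with probability tending to one, all sizes and pairwise distances are at least $p(1-p)n/2$. The first assertion then follows from Theorem 2(b).

For the second, the Routh–Hurwitz criterion and Warren's bound show that $n\times n$ matrices have at most $(8en2^n)^{n^2}=2^{(1+o(1))n^3}$ different families of stable principal submatrices. A given family of $m$ distinct patterns is drawn with probability at most $m!\,\max(p,1-p)^{nm}$. For $m=\lceil C_pn^2\rceil$ with $C_p$ large, the product of these two bounds tends to zero. ∎

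*Proof of Corollary 3.* Any $t$ balls in $\mathbb R^\ell$ determine $O(t^\ell)$ distinct patterns, with a constant depending on $\ell$. The packing lemma therefore gives $|\mathcal C|=O((n/d)^\ell)$. If $C(\ell)$ is large enough, this is at most $c_0kd$, and Theorem 2(b) applies. ∎

## 5 Discussion

For codes within the bounds of Theorem 2, the exponentially many spurious states of symmetric networks are a consequence of symmetry. Neither the threshold nonlinearity nor the restriction to inhibition forces them. Once symmetry is dropped, the only spurious states that remain have at most two neurons. For codes with $d\ge C_0\log k$, the worst-case number of patterns that can be stored in this way is of order $kd$.

The theorem describes what networks can represent. Our weights are computed from the whole code, and we do not obtain a local learning rule comparable to the Encoding Rule of [6]. The time constants differ between neurons, and the tolerance to perturbations may be extremely small. Trajectories are bounded, but some inputs may lead to oscillations or other nonstationary activity.

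Several questions remain open:

- Can the logarithmic gap in Corollary 1 be closed for small $d$?
- Does the same capacity hold with equal time constants and no self-coupling?
- How much capacity survives if the encoding must tolerate a fixed relative error in the weights?

## 6 Appendix: Classical facts

The following lemma is standard in singular perturbation theory [16]. We include its short proof.

**Lemma 3** (two timescales). *Let $P$ be an invertible $r\times r$ matrix, and let*

$$A(T)=T\begin{pmatrix}P&Q\\0&0\end{pmatrix}+\begin{pmatrix}P'&Q'\\R&B\end{pmatrix}.$$

*As $T\to\infty$, exactly $r$ eigenvalues of $A(T)$ have the form $T(\lambda+o(1))$, where $\lambda$ runs through the eigenvalues of $P$. The others converge to the eigenvalues of $B-RP^{-1}Q$. Eigenvalues are counted with multiplicity.*

*Proof.* The first assertion follows from the convergence of $A(T)/T$. Dividing the first $r$ rows of $xI-A(T)$ by $T$ gives

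$$T^{-r}\det(xI-A(T))\longrightarrow\det(-P)\,\det\big(xI-B+RP^{-1}Q\big),$$

uniformly for $x$ in compact subsets of $\mathbb C$. Hurwitz's theorem on zeros of analytic functions now locates the remaining eigenvalues. ∎

We also use the following results.

**Routh–Hurwitz criterion** [9]. A real $r\times r$ matrix is stable if and only if its $r$ Hurwitz determinants are positive. These are polynomials of degree at most $r^2$ in the entries.

**Warren's bound** [19, 1]. If $N\ge v$, then $N$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta N/v)^v$ sign vectors in $\{-,0,+\}^N$.

**Gilbert–Varshamov bound** [17]. For $d\le r/2$, there are at least $2^{r(1-h_2(d/r))}$ subsets of $[r]$ with pairwise distances at least $d$. Here $h_2$ is the binary entropy, and $1-h_2(1/5)>1/4$.

**Packing lemma** [12, 18]. Let $\ell\ge1$. Suppose that, for every $t\ge1$, a family of subsets of $[n]$ has at most $Ct^\ell$ distinct intersections with each $t$-element set. Then every subfamily with pairwise distances at least $d$, where $1\le d\le n$, has $O((n/d)^\ell)$ members. The implied constant depends only on $C$ and $\ell$.
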